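\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{observation}{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Lp}{\mathcal{L}_p}
\newcommand{\Wt}{\mathcal{W}^{(t)}}
\newcommand{\Dt}{\mathcal{D}^{(t)}}
\newcommand{\pin}{p_{\mathrm{in}}}
\newcommand{\pout}{p_{\mathrm{out}}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bchi}{\boldsymbol{\chi}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Cluster Recovery\\ for the Power Mean Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The layers of a multilayer graph may jointly determine a partition that none of them shows alone. Mercado, Gautier, Tudisco and Hein proved that, in a stochastic block model of this kind with three clusters, the power mean Laplacian recovers the partition in expectation for every nonzero integer exponent. We give a short proof of their theorem, based on the fact that the kernel of a sum of positive semidefinite matrices is the intersection of the kernels. No eigenvalue or power of a layer has to be computed. The same proof covers every real exponent and any number $k\ge3$ of clusters.
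\end{abstract}

\section{Introduction}

A multilayer graph records several relations on one set of nodes. Spectral clustering~\cite{Luxburg} can be applied to it once the layers have been combined into a single matrix. Mercado, Gautier, Tudisco and Hein~\cite{MGTH} proposed to use a matrix power mean of the normalized Laplacians. This operator was later adapted to signed graphs~\cite{signed} and to semi-supervised learning~\cite{BSV,ssl}; see also~\cite{thesis}. In a different approach, \cite{BC,LeiLin} add up squared adjacency matrices, which are positive semidefinite, so that the signals of the layers cannot cancel.

The analysis in~\cite{MGTH} treats two versions of the Stochastic Block Model (SBM) in expectation. In the first one the Laplacians commute, and the question reduces to one about scalar means. In the second one each layer separates a single cluster from the rest, and the Laplacians do not commute. The recovery theorem for this second version, \cite[Theorem~3]{MGTH}, is the main theorem considered here. Its proof, together with the analysis of a single layer on which it draws, takes sixteen lemmas and three corollaries~\cite[Section~A.2]{MGTH}. It builds a family of $3\times3$ matrices closed under products and inverses, determines the sign pattern of the integer powers of a layer, and lifts each step to larger clusters by Kronecker products. This is the only earlier proof we have seen; we have not examined the proofs in the dissertation~\cite{thesis}.

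In this paper we look at the \emph{largest} eigenvalue instead of the smallest ones. It is the same in all layers, and its eigenspace for the power mean is the intersection of its eigenspaces for the layers, see Section~\ref{sec:means}. A sum of squares shows that this intersection is the orthogonal complement of the cluster indicators. The indicators therefore span the bottom of the spectrum, and symmetry identifies the individual eigenvectors.

The symmetry under relabeling of the clusters is already used in~\cite{MGTH}, and the accumulation of semidefinite signals is the principle behind~\cite{BC,LeiLin}. Our contribution is to notice that this principle applies to every power mean once the spectrum is measured from the top, and that it replaces the entrywise calculations. Section~\ref{sec:sbm} states the results, with the theorems numbered as in~\cite{MGTH}. We prove all three of them and use no result of that paper.

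\section{Matrix power means of Laplacians}\label{sec:means}

We write $X\succeq0$ if $X$ is symmetric positive semidefinite. In that case $\x^\top X\x=0$ if and only if $X\x=0$. For a symmetric $X$, the matrix $f(X)$ is obtained by keeping the eigenvectors and applying $f$ to the eigenvalues.

\subsection{The matrix power mean and its top eigenspace}

\begin{mydef}[\cite{BS}]\label{def:mean}
Let $p\in\R$ and let $A_1,\dots,A_T\succeq0$, all positive definite if $p\le0$. Their power mean is
\[
M_p(A_1,\dots,A_T)=\Big(\frac1T\sum_{t=1}^T A_t^p\Big)^{1/p}\quad(p\ne0),
\qquad
M_0(A_1,\dots,A_T)=\exp\Big(\frac1T\sum_{t=1}^T\log A_t\Big).
\]
\end{mydef}

For scalars we write $m_p$, with the limits $m_{-\infty}=\min$ and $m_\infty=\max$. By its definition, $M_p$ ignores the order of its arguments and commutes with conjugation by a permutation matrix. We need one more elementary property, which holds whether or not the $A_t$ commute.

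\begin{lemma}\label{lem:top}
Let $M=M_p(A_1,\dots,A_T)$ with $p\in\R$, and let $\tau>0$. If $\tau I-A_t\succeq0$ for all $t$, then
\[
\tau I-M\succeq0\qquad\text{and}\qquad \ker(\tau I-M)=\bigcap_{t=1}^T\ker(\tau I-A_t).
\]
\end{lemma}

\subsection{The power mean Laplacian}

Let $W^{(1)},\dots,W^{(T)}$ be symmetric nonnegative $n\times n$ adjacency matrices with positive degrees, and let $D^{(t)}=\diag(W^{(t)}\one)$. The normalized Laplacian
\[
L^{(t)}_\sym=I-(D^{(t)})^{-1/2}W^{(t)}(D^{(t)})^{-1/2}
\]
is positive semidefinite and annihilates $(D^{(t)})^{1/2}\one$, see~\cite{Luxburg}. Throughout we fix a shift $\eps\ge0$, with $\eps>0$ if $p\le0$, and put $\tau=1+\eps$. The \textbf{power mean Laplacian} of~\cite{MGTH} is
\[
L_p=M_p\big(L^{(1)}_\sym+\eps I,\dots,L^{(T)}_\sym+\eps I\big).
\]
To find $k$ clusters, one embeds the nodes in $\R^k$ using the eigenvectors of the $k$ smallest eigenvalues of $L_p$ and applies $k$-means.

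\section{Recovery in the multilayer stochastic block model}\label{sec:sbm}

Let the $n=km$ nodes be divided into $k\ge2$ clusters $\C_1,\dots,\C_k$ of size $m$. Calligraphic letters $\Wt,\Dt,\mathcal L^{(t)}_\sym,\Lp$ denote the expected adjacency matrices and the matrices built from them. We abbreviate
\[
A_t=\mathcal L^{(t)}_\sym+\eps I=\tau I-(\Dt)^{-1/2}\Wt(\Dt)^{-1/2},
\qquad\text{so that}\qquad \Lp=M_p(A_1,\dots,A_T).
\]

Let $U$ be the space of vectors that are constant on each cluster, and let $U_0=U\cap\one^\perp$. Then $\R^n=\R\one\oplus U_0\oplus U^\perp$, and $U^\perp$ consists of the vectors that sum to zero on each cluster. We say that $\Lp$ \emph{recovers the clusters} if $U$ is spanned by eigenvectors whose eigenvalues are strictly smaller than the remaining $n-k$. The spectral embedding then sends two nodes to the same point exactly when they lie in the same cluster.

Let $B(a,b)$ be the matrix with entries $a$ on the blocks $\C_i\times\C_i$ and $b$ elsewhere. Since $B(a,b)=(a-b)\sum_i\one_{\C_i}\one_{\C_i}^\top+b\,\one\one^\top$,
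\begin{equation}\label{eq:B}
B(a,b)\ \text{ acts on }\ \R\one,\ U_0,\ U^\perp\ \text{ as the scalars }\ m\big(a+(k-1)b\big),\ \ m(a-b),\ \ 0.
\end{equation}
The proofs of Lemma~\ref{lem:top} and of the results below are in Appendix~\ref{app}.

\subsection{Case 1: The layers share one partition}

Here $m\ge2$ and $\Wt=B(\pin^{(t)},\pout^{(t)})$ for $t=1,\dots,T$, where the two probabilities are not both zero. Put $\rho_t=(\pin^{(t)}-\pout^{(t)})/(\pin^{(t)}+(k-1)\pout^{(t)})$.

\begin{thm}[{\cite[Theorem 1]{MGTH}}]\label{thm:one}
The limits $\mathcal L_{\pm\infty}=\lim_{p\to\pm\infty}\Lp$ exist. For $p\in[-\infty,\infty]$, the matrix $\Lp$ acts on $\R\one$, $U_0$, $U^\perp$ as the scalars $\eps$, $m_p(\tau-\rho_1,\dots,\tau-\rho_T)$, $\tau$. Hence it recovers the clusters if and only if
\[
m_p(\tau-\rho_1,\dots,\tau-\rho_T)<\tau.
\]
For $p=\infty$ this means that $\pin^{(t)}>\pout^{(t)}$ for every $t$, and for $p=-\infty$ that $\pin^{(t)}>\pout^{(t)}$ for some~$t$.
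\end{thm}

\subsection{Case 2: Each layer isolates one cluster}

Now let $T=k\ge3$, $m\ge1$ and $0\le\pout<\pin\le1$. Writing $\overline{\C_t}$ for the complement of $\C_t$, let
\[
\Wt_{ij}=\begin{cases}\pin&\text{if } i,j\in\C_t\ \text{ or }\ i,j\in\overline{\C_t},\\ \pout&\text{otherwise.}\end{cases}
\]
A single layer then distinguishes only two groups of nodes.

\begin{thm}[{\cite[Theorem 2]{MGTH}} for $k=3$]\label{thm:layer}
For each $t$ there are $\alpha,\beta>0$ such that $\alpha\one_{\C_t}+\one_{\overline{\C_t}}$ and $-\beta\one_{\C_t}+\one_{\overline{\C_t}}$ are eigenvectors of $A_t$, with eigenvalues $\eps$ and $\nu_t\in[\eps,\tau)$ respectively. On their orthogonal complement $A_t$ acts as the scalar $\tau$.
\end{thm}

The main theorem says that the power mean distinguishes all $k$ clusters.

\begin{thm}\label{thm:main}
For every $p\in\R$, the matrix $\Lp$ acts on $\R\one$, $U_0$, $U^\perp$ as scalars $\lambda_1$, $\lambda_2$, $\tau$, where $\lambda_1,\lambda_2<\tau$. In particular, $\Lp$ recovers the clusters, and
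\[
\bchi_1=\one,\qquad \bchi_i=\one_{\C_i}-\one_{\C_1}\quad(i=2,\dots,k)
\]
are eigenvectors for its $k$ smallest eigenvalues.
\end{thm}

For $k=3$ and nonzero integer $p$ this is \cite[Theorem~3]{MGTH}. It also contains the sharper forms in the appendix of that paper (Theorem~6 and Lemma~20), which allow $\eps=0$ for $p>0$ and list all eigenvectors.

The order of $\lambda_1$ and $\lambda_2$ does not matter for recovery, but it is also easy to determine (compare \cite[Lemma~19]{MGTH}).

\begin{corollary}\label{cor:order}
In Theorem~\ref{thm:main} we have $\lambda_1<\lambda_2$.
\end{corollary}

\appendix

\section{Proofs of the recovery results}\label{app}

Section~\ref{app:one} treats Case~1. It condenses the argument of~\cite{MGTH} and is included only for completeness. Section~\ref{app:two} treats Case~2. Its first two proofs, together with~\eqref{eq:B}, are the entire proof of the main theorem.

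\subsection{The layers share one partition}\label{app:one}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
All degrees in layer $t$ equal $m(\pin^{(t)}+(k-1)\pout^{(t)})$. By~\eqref{eq:B}, $A_t$ therefore acts on $\R\one$, $U_0$, $U^\perp$ as $\eps$, $\tau-\rho_t$, $\tau$. On each of these spaces Definition~\ref{def:mean} reduces to the scalar mean, which gives the three eigenvalues and the limits. The criteria follow because $\eps<\tau$, and because $\rho_t>0$ exactly when $\pin^{(t)}>\pout^{(t)}$.
\end{proof}

\subsection{Each layer isolates one cluster}\label{app:two}

\begin{proof}[Proof of Lemma~\ref{lem:top}]
Let $g(x)=(\tau^p-x^p)/p$, or $g(x)=\log\tau-\log x$ if $p=0$. Definition~\ref{def:mean} says that
\begin{equation}\label{eq:g}
g(M)=\frac1T\sum_{t=1}^T g(A_t).
\end{equation}
The function $g$ is strictly decreasing and vanishes at $\tau$, so $g(x)$ has the sign of $\tau-x$. Diagonalizing any $X\in\{M,A_1,\dots,A_T\}$, we see that $g(X)$ and $\tau I-X$ have the same kernel, and that one is positive semidefinite if and only if the other is. The lemma now follows from~\eqref{eq:g}, because a sum of positive semidefinite matrices is positive semidefinite and its kernel is the intersection of their kernels.
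\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: one layer.} Given $\x\in\R^n$, let $r$ and $s$ be the sums of the entries of $\y=(\Dt)^{-1/2}\x$ over $\C_t$ and over $\overline{\C_t}$. Then
\[
\x^\top(\tau I-A_t)\x=\y^\top\Wt\y=\pout\,(r+s)^2+(\pin-\pout)(r^2+s^2).
\]
This is nonnegative, and it vanishes exactly when $r=s=0$. The degrees are constant on $\C_t$ and on $\overline{\C_t}$, so $r$ and $s$ are positive multiples of the corresponding sums of $\x$. Hence
\begin{equation}\label{eq:layer}
\tau I-A_t\succeq0,\qquad \ker(\tau I-A_t)=\{\one_{\C_t},\one_{\overline{\C_t}}\}^\perp.
\end{equation}

\emph{Step 2: the mean.} The vectors $\one_{\C_t},\one_{\overline{\C_t}}$, $t=1,\dots,k$, span $U$. By Lemma~\ref{lem:top}, the matrix $K=\tau I-\Lp$ is positive semidefinite with kernel $U^\perp$. Its range is thus $U$, and all its eigenvalues on $U$ are positive.

\emph{Step 3: symmetry.} The columns and rows of $K$ lie in $U$, so $K$ is constant on every block $\C_i\times\C_j$. As the clusters have equal size, any permutation of them is induced by a relabeling of the nodes. This relabeling only permutes $A_1,\dots,A_k$, so it leaves $K$ unchanged. Hence $K=B(a,b)$ for some $a,b$. By~\eqref{eq:B}, $K$ acts as a scalar on $\R\one$ and as a scalar on $U_0$, and both scalars are positive by Step~2. Since $\Lp=\tau I-K$, the theorem follows.
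\end{proof}

\begin{observation}
Steps 1 and 2 already show that $\Lp$ recovers the clusters. They remain valid word for word if the clusters have different sizes and each layer has its own probabilities $\pin^{(t)}>\pout^{(t)}\ge0$.
\end{observation}

We finish with the two complementary statements, neither of which was used above.

\begin{proof}[Proof of Theorem~\ref{thm:layer}]
By~\eqref{eq:layer}, $A_t$ preserves the plane spanned by $\one_{\C_t}$ and $\one_{\overline{\C_t}}$, has both eigenvalues there below $\tau$, and acts as $\tau$ on the orthogonal complement. The eigenvector $(\Dt)^{1/2}\one$ belongs to the smallest eigenvalue $\eps$, and it is a multiple of $\alpha\one_{\C_t}+\one_{\overline{\C_t}}$ for some $\alpha>0$. For $\beta=(k-1)/\alpha$ the vector $-\beta\one_{\C_t}+\one_{\overline{\C_t}}$ is orthogonal to it and lies in the same plane, so it is an eigenvector too.
\end{proof}

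\begin{proof}[Proof of Corollary~\ref{cor:order}]
Let $g$ be as in~\eqref{eq:g}. Let $Q_t$ be the orthogonal projection that averages a vector over $\C_t$ and over $\overline{\C_t}$, and let $\mathbf u_t$ be the unit vector in the direction of $(\Dt)^{1/2}\one$. Theorems~\ref{thm:layer} and~\ref{thm:main} give
\begin{align*}
g(A_t)&=g(\nu_t)\,Q_t+\big(g(\eps)-g(\nu_t)\big)\,\mathbf u_t\mathbf u_t^\top,\\
g(\Lp)&=g(\lambda_2)\,B(1/m,0)+\big(g(\lambda_1)-g(\lambda_2)\big)\,\one\one^\top/n.
\end{align*}
As $g(\eps)\ge g(\nu_t)>0$, every $g(A_t)$ has nonnegative entries, and the entries of $g(A_3)$ on $\C_1\times\C_2$ are positive. By~\eqref{eq:g}, the entries of $g(\Lp)$ on that block are positive as well. They equal $(g(\lambda_1)-g(\lambda_2))/n$, and $g$ is decreasing, so $\lambda_1<\lambda_2$.
\end{proof}

\end{document}
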